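\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,fullpage}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\norm}[1]{\left\| #1 \right\|}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vm}{\mathbf{m}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\fpriv}{\mathbf{f}_{\mathrm{priv}}}
\newcommand{\ep}{\epsilon_p}

\title{Objective Perturbation Without Jacobians}
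\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Objective perturbation trains a linear classifier on sensitive data by adding a
random linear term to a regularized empirical risk and releasing the minimizer.
The main theorem of Chaudhuri, Monteleoni and Sarwate (2011) states that this
method is $\epsilon$-differentially private. The proofs known to us compute the
density of the output by a change of variables in $\R^d$ and then compare the
determinants of two Hessians. We give a short proof that uses neither step.
Adding a training point has the same effect as moving the noise along a line, by
an increasing map that shifts points by a bounded amount and stretches lengths
by a bounded factor. Privacy then follows by comparing the probabilities of two
intervals. The proof gives the full theorem with its original parameters. It
takes no second derivatives, so it also covers the Huber loss, nondifferentiable
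regularizers and convex constraints, which previously needed separate arguments.
The bound it yields cannot be improved in general.
\end{abstract}

\section{Introduction}

A classifier trained on personal records can disclose information about the
people who supplied them. Differential privacy \citep{DMNS06} limits this risk
by requiring that no single record have much influence on the distribution of
the released classifier. The requirement concerns all possible datasets, so it
has to be established by proof, and those who implement or modify a private
algorithm benefit when the proof is easy to check.

This paper concerns \emph{objective perturbation}, the method of \citet{CMS11}
for private empirical risk minimization (ERM). Their main
theorem\footnote{Theorem~2 of that paper, which concerns its Algorithm~2. We use
the numbering of the arXiv version.} says that the method is differentially
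private when the regularizer is strongly convex, the loss is convex with bounded
first and second derivatives, and both are twice differentiable. It is easy to
see that two noise vectors which produce the same classifier on neighboring
datasets are close to each other. The difficulty is that the correspondence
between these noise vectors does not preserve volume. Existing proofs measure
the distortion with Jacobian determinants.

We observe that the distortion is one-dimensional. Compare a dataset with the
same dataset minus one point $(\vx,y)$. The correspondence between noise vectors
then maps each line parallel to $\vx$ onto itself, and on each such line it is
increasing. An increasing map sends an interval to the interval between the
images of its endpoints, so it is enough to follow two points. One inequality
from strong convexity does this.

Our contributions are the following.
\begin{itemize}
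\item We prove the privacy theorem of \citet{CMS11} without matrices, without a
density for the output, and without any nonlinear change of variables. The whole
argument is in Section~\ref{sec:guarantees}.
\item The same proof needs no derivative of the regularizer and only a Lipschitz
first derivative of the loss. It therefore also replaces the null-set argument of
\citet{CMS11} for the Huber loss and, for the losses studied here, the
approximation argument of \citet{KST12} for nonsmooth regularizers and
constraints.
\item We check that the simplification loses nothing: the resulting privacy bound
is attained by the Huber support vector machine.
\end{itemize}
The algorithm is unchanged, so its known generalization bounds still apply, and
we do not revisit them.

\subsection{Related Work}

Objective perturbation was proposed for logistic regression by \citet{CM08}, who
introduced the idea of matching noise vectors that give the same output.
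\citet{CMS11} corrected and generalized that analysis. They show that noise and
output are in bijection, differentiate the bijection, and bound the ratio of two
Jacobian determinants through the eigenvalues of a rank-two update.
\citet{KST12} extended the method to Gaussian noise, nondifferentiable
regularizers and constraints. In the last two cases the output need not have a
density, so they pass to a sequence of smooth problems and prove a limit theorem
for differential privacy. The sharper analyses of \citet{RKW23} and
\citet{DTZ24} also rest on the multivariate change of variables.

The shortest earlier route that we know compares both datasets with the points
they share. Each Hessian is then a rank-one update of a common one, and the
matrix determinant lemma applies. \citet{RW21} carry out the rank-one calculation
for adding or removing a point. \citet{WA26} state it for replacing a point, and
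note that it halves the logarithmic slack of \citet{CMS11}. Both papers use
Gaussian noise, but this part of their calculation does not depend on the noise.
We use the same comparison with the shared points and reach the same constant,
and we claim neither as new. That route still needs the bijection between noise
and output, the change-of-variables theorem in $\R^d$, the Hessians, a
determinant identity and a bound on an inverse Hessian. Our proof needs none of
these.

Several other ingredients have precedents. \citet{RW21} and \citet{RKW23} use the
fact that, for linear predictors, the ratio of Gaussian noise densities depends
on one projection of the noise; they still treat the volume factor as a
determinant. \citet{NRVW20} argue directly with sets of noise vectors, for a
different algorithm on a discrete domain, where the correspondence is a piecewise
translation. Our inequality~\eqref{eq:stable} is a standard stability estimate of
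convex analysis, and a relative of it underlies output perturbation in
\citet{CMS11}; we derive it below. What we have not found in earlier work is the
restriction to lines, and the use of monotonicity on each line in place of the
Jacobian.

\section{Model}

Throughout, $\norm{\cdot}$ is the Euclidean norm on $\R^d$, vectors are in
boldface, and all sets whose probability we take are Borel sets.

\subsection{Empirical Risk Minimization}

A dataset $\cD$ consists of $n$ pairs $(\vx_i,y_i)\in\R^d\times\R$ with
$\norm{\vx_i}\le 1$ and $|y_i|\le 1$. We write $\vu_i=y_i\vx_i$, so that
$\norm{\vu_i}\le 1$. Given a loss $\ell$, a regularizer $N$ and a parameter
$\Lambda>0$, the regularized empirical risk of a linear predictor $\vf\in\R^d$ is
\[
J(\vf,\cD)=\frac1n\sum_{i=1}^n \ell(\vu_i^T\vf)+\Lambda N(\vf).
\]

\subsection{Assumptions on loss and regularizer}

We allow the regularizer to take the value $+\infty$, so that it can encode
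constraints. A reader interested only in the original theorem may take all
functions to be finite and continuous.

\begin{definition}
Let $\lambda>0$. We call $H:\R^d\to\R\cup\{+\infty\}$ \emph{$\lambda$-strongly
convex} if it is lower semicontinuous, is finite somewhere, and satisfies, for
all $\vf,\vm$ and all $\alpha\in(0,1)$,
\[
H(\alpha\vf+(1-\alpha)\vm)\le \alpha H(\vf)+(1-\alpha)H(\vm)
-\tfrac{\lambda}{2}\alpha(1-\alpha)\norm{\vf-\vm}^2 .
\]
\end{definition}

Such a function has a unique minimizer $\vm$ \citep[Theorem~5.25]{Beck17}, and
\begin{equation}\label{eq:growth}
H(\vf)\ge H(\vm)+\tfrac{\lambda}{2}\norm{\vf-\vm}^2\qquad\text{for all }\vf .
\end{equation}
To get \eqref{eq:growth}, bound the left side in the definition from below by
$H(\vm)$, rearrange, divide by $\alpha$ and let $\alpha\to0$. We make two
assumptions.
\begin{itemize}
\item[(A1)] The regularizer $N$ is $1$-strongly convex.
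\item[(A2)] The loss $\ell:\R\to\R$ is convex and differentiable, $|\ell'|\le1$,
and $\ell'$ is $c$-Lipschitz.
\end{itemize}
\citet{CMS11} assume that $N$ is $1$-strongly convex and twice differentiable,
and that $\ell$ is convex and twice differentiable with $|\ell'|\le1$ and
$|\ell''|\le c$. These hypotheses imply (A1) and, by the mean value theorem,
(A2).

\subsection{Privacy model}

Two datasets of size $n$ are \emph{neighbors} if one is obtained from the other
by replacing one pair.

\begin{definition}[\citealp{DMNS06}]
A randomized algorithm $\mathcal{A}$ is \emph{$\ep$-differentially private} if
$\prob(\mathcal{A}(\cD)\in\cS)\le e^{\ep}\,\prob(\mathcal{A}(\cD')\in\cS)$ for
all neighbors $\cD,\cD'$ and all sets $\cS$.
\end{definition}

This is equivalent to Definition~2 of \citet{CMS11}, which bounds the ratio of
the two probabilities and reads $0/0$ as $1$.

\section{Privacy-preserving ERM}

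We first recall the algorithm, then prove that it is private, and then specialize
the result to two classifiers.

\subsection{Objective perturbation}

Given $\beta>0$ and $\Delta\ge0$, objective perturbation draws $\vb\in\R^d$ from
the density $\nu(\vb)\propto e^{-\beta\norm{\vb}}$ and releases
\begin{equation}\label{eq:fpriv}
\fpriv=\argmin_{\vf}\Big\{J(\vf,\cD)+\frac{\Delta}{2}\norm{\vf}^2
+\frac1n\vb^T\vf\Big\}.
\end{equation}
Algorithm~\ref{alg:obj} sets $\beta$ and $\Delta$ exactly as \citet{CMS11} do.

\begin{algorithm}
\caption{Objective perturbation \citep[Algorithm~2]{CMS11}}
\label{alg:obj}
\begin{algorithmic}
\STATE \textbf{Inputs:} Dataset $\cD$ of size $n$; parameters $\ep>0$, $\Lambda$, $c$.
\IF{$\ep>2\log\big(1+\frac{c}{n\Lambda}\big)$}
\STATE Set $\Delta=0$ and $\beta=\frac{\ep}{2}-\log\big(1+\frac{c}{n\Lambda}\big)$.
\ELSE
\STATE Set $\Delta=\frac{c}{n(e^{\ep/4}-1)}-\Lambda$ and $\beta=\frac{\ep}{4}$.
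\ENDIF
\STATE \textbf{Output:} The vector $\fpriv$ in \eqref{eq:fpriv}, with $\vb$ drawn from $\nu$.
\end{algorithmic}
\end{algorithm}

In the second branch $1+c/(n\Lambda)\ge e^{\ep/2}>e^{\ep/4}$, so $\Delta$ is
positive there.

\subsection{Privacy guarantees}\label{sec:guarantees}

\begin{theorem}\label{thm:main}
Assume (A1) and (A2), let $\beta>0$ and $\Delta\ge0$, and put
$\lambda=n(\Lambda+\Delta)$. Then releasing \eqref{eq:fpriv} is differentially
private with parameter
\[
2\beta+\log(1+c/\lambda).
\]
In particular, Algorithm~\ref{alg:obj} is $\ep$-differentially private.
\end{theorem}

\begin{proof}
Let $\cD$ and $\cD'$ be neighbors, differing, say, in the last pair. The part of
the objective that they share, multiplied by $n$, is the $\lambda$-strongly
convex function
\[
F(\vf)=n\Lambda N(\vf)+\frac{n\Delta}{2}\norm{\vf}^2+\sum_{i<n}\ell(\vu_i^T\vf).
\]
Define the minimizers without and with one more point $\vu$:
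\begin{equation}\label{eq:g}
\vg(\vb)=\argmin_{\vf}\big\{F(\vf)-\vb^T\vf\big\},\qquad
\vg_{\vu}(\vb)=\argmin_{\vf}\big\{F(\vf)+\ell(\vu^T\vf)-\vb^T\vf\big\}.
\end{equation}
Since $\vb$ and $-\vb$ have the same law, the outputs on $\cD$ and $\cD'$ are
distributed as $\vg_{\vu_n}(\vb)$ and $\vg_{\vu_n'}(\vb)$. Put $K=1+c/\lambda$.
The two inequalities of Lemma~\ref{lem:onepoint} below give
\[
\prob(\vg_{\vu_n}(\vb)\in\cS)\le Ke^{\beta}\,\prob(\vg(\vb)\in\cS)
\le Ke^{2\beta}\,\prob(\vg_{\vu_n'}(\vb)\in\cS),
\]
which is the first claim. In Algorithm~\ref{alg:obj}, $2\beta+\log K$ equals
$\ep-\log K$ in the first branch and $\ep/2+\ep/4$ in the second. Both are at
most $\ep$.
\end{proof}

The main step is to show that one more point changes the law of the minimizer
only slightly.

\begin{lemma}\label{lem:onepoint}
Let $F$ be $\lambda$-strongly convex, let $\ell$ satisfy (A2), let
$\norm{\vu}\le1$, and put $K=1+c/\lambda$. If $\vb$ has density $\nu$, then the
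minimizers in \eqref{eq:g} satisfy, for every set $\cS$,
\[
e^{-\beta}\,\prob(\vg(\vb)\in\cS)\le\prob(\vg_{\vu}(\vb)\in\cS)
\le Ke^{\beta}\,\prob(\vg(\vb)\in\cS).
\]
\end{lemma}

\begin{proof}
For $\va,\va'\in\R^d$, apply \eqref{eq:growth} to $F(\vf)-\va^T\vf$ at
$\vf=\vg(\va')$, exchange $\va$ and $\va'$, and add the two inequalities:
\begin{equation}\label{eq:stable}
(\va-\va')^T\big(\vg(\va)-\vg(\va')\big)\ge\lambda\norm{\vg(\va)-\vg(\va')}^2 .
\end{equation}
In particular $\vg$ is continuous, and likewise $\vg_{\vu}$, so the events are
measurable. If $\vu=\mathbf{0}$ then $\vg_{\vu}=\vg$, so assume
$\vu\ne\mathbf{0}$. Fix $\vw\perp\vu$, and on the line $\{\vw+t\vu:t\in\R\}$
define
\[
z(t)=\vu^T\vg(\vw+t\vu),\qquad \tau(t)=t+\ell'(z(t)).
\]

We first show that moving the noise from $t$ to $\tau(t)$ compensates exactly for
the extra point. The vector $\vg(\vw+t\vu)$ minimizes $F(\vf)-(\vw+t\vu)^T\vf$.
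It also minimizes $\ell(\vu^T\vf)-\ell'(z(t))\,\vu^T\vf$, because $\ell$ lies
above its tangent at $z(t)$. Hence it minimizes the sum, that is,
\begin{equation}\label{eq:shift}
\vg_{\vu}(\vw+\tau(t)\vu)=\vg(\vw+t\vu).
\end{equation}

Next we show that $\tau$ is close to the identity. For $s<t$,
inequality~\eqref{eq:stable} and $\norm{\vu}\le1$ give
$(t-s)(z(t)-z(s))\ge\lambda(z(t)-z(s))^2$, and so
$0\le z(t)-z(s)\le(t-s)/\lambda$. Since $\ell'$ is bounded by $1$ in absolute
value, nondecreasing and $c$-Lipschitz,
\begin{equation}\label{eq:tau}
|\tau(t)-t|\le1,\qquad t-s\le\tau(t)-\tau(s)\le K(t-s)\qquad\text{for all }s<t .
\end{equation}

Thus $\tau$ is a bijection of $\R$. If $\cT=\{t:\vg(\vw+t\vu)\in\cS\}$, then
\eqref{eq:shift} says that $\tau(\cT)=\{t:\vg_{\vu}(\vw+t\vu)\in\cS\}$. The
function $p(t)=\nu(\vw+t\vu)$ is integrable, and by the triangle inequality
$p(s)\le e^{\beta}p(t)$ whenever $|s-t|\le1$. Lemma~\ref{lem:line} below
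therefore gives
\begin{equation}\label{eq:line}
e^{-\beta}\int_{\cT}p\;\le\;\int_{\tau(\cT)}p\;\le\;Ke^{\beta}\int_{\cT}p .
\end{equation}
Multiply by $\norm{\vu}$ and integrate over $\vw\perp\vu$. By Fubini's theorem,
the integrals over $\cT$ and $\tau(\cT)$ become $\prob(\vg(\vb)\in\cS)$ and
$\prob(\vg_{\vu}(\vb)\in\cS)$.
\end{proof}

What remains is a statement about the real line.

\begin{lemma}\label{lem:line}
Let $\tau:\R\to\R$ satisfy \eqref{eq:tau}, and let $p\ge0$ be integrable with
$p(s)\le e^{\beta}p(t)$ whenever $|s-t|\le1$. Then \eqref{eq:line} holds for
every Borel set $\cT\subseteq\R$.
\end{lemma}

\begin{proof}
By \eqref{eq:tau}, $\tau$ is an increasing homeomorphism of $\R$, so
$\int_{\cT}p$ and $\int_{\tau(\cT)}p$ are finite Borel measures in $\cT$. An
inequality between such measures passes from bounded open intervals to open sets
by countable additivity, and then to Borel sets by outer regularity. So let
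$\cT=(s,t)$.

Let $\sigma$ be the affine map that agrees with $\tau$ at $s$ and $t$. Then
$\sigma(\cT)=\tau(\cT)$, and the slope $k$ of $\sigma$ lies in $[1,K]$. Also
$|\sigma(r)-r|\le1$ on $\cT$, because this holds at both endpoints. Hence
\[
\int_{\tau(\cT)}p=k\int_{\cT}p(\sigma(r))\,dr,
\qquad e^{-\beta}p(r)\le p(\sigma(r))\le e^{\beta}p(r),
\]
and \eqref{eq:line} follows.
\end{proof}

\noindent\textbf{Remark:} This completes the proof of Theorem~\ref{thm:main}.
Each hypothesis on the loss has one role. The bound on $|\ell'|$ limits how far
$\tau$ moves a point, which costs $e^{\beta}$. The Lipschitz constant of $\ell'$
limits how much $\tau$ stretches an interval, which costs $K$. Convexity of
$\ell$ gives \eqref{eq:shift} and keeps $\tau$ from shrinking intervals, which is
why $K$ is paid only once.

\subsection{Application to classification}

We now apply Theorem~\ref{thm:main} to the two classifiers considered by
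\citet{CMS11}.

\subsubsection{Logistic Regression}

The logistic loss $\ell(z)=\log(1+e^{-z})$ has $|\ell'|\le1$ and
$0\le\ell''\le\frac14$, so it satisfies (A2) with $c=\frac14$. Adding an $\ell_1$
penalty or a convex constraint to $\frac12\norm{\vf}^2$ preserves (A1). This gives
the following.

\begin{corollary}\label{cor:lr}
Let $\gamma\ge0$ and let $\mathcal{C}\subseteq\R^d$ be a fixed nonempty closed
convex set. Let $N(\vf)=\frac12\norm{\vf}^2+\gamma\norm{\vf}_1$ on $\mathcal{C}$
and $N(\vf)=+\infty$ elsewhere. With the logistic loss and $c=\frac14$,
Algorithm~\ref{alg:obj} is $\ep$-differentially private.
\end{corollary}

The case $\gamma=0$, $\mathcal{C}=\R^d$ is due to \citet{CMS11}. Penalties and
constraints of this kind were first handled by \citet{KST12}, through their limit
theorem.

\subsubsection{Support Vector Machines}

For $h>0$, the Huber loss \citep{Cha07} equals $(1+h-z)^2/(4h)$ when
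$|1-z|\le h$, and equals the hinge loss $\max(0,1-z)$ otherwise. Its derivative
is $-1$ for $z\le1-h$, is $0$ for $z\ge1+h$, and is affine in between. It is not
twice differentiable, and \citet[Corollary~4]{CMS11} treat it by a separate
argument that discards null sets. It does satisfy (A2) with $c=\frac1{2h}$, so
Theorem~\ref{thm:main} applies directly.

\begin{corollary}
With the Huber loss, $c=\frac1{2h}$, and $N$ as in Corollary~\ref{cor:lr},
Algorithm~\ref{alg:obj} is $\ep$-differentially private.
\end{corollary}

The same loss shows that the bound of Theorem~\ref{thm:main} is sharp in every
dimension.

\begin{proposition}
Let $\ell$ be the Huber loss, $c=\frac1{2h}$ and $N(\vf)=\frac12\norm{\vf}^2$. If
$\lambda(1-h)\ge1$, then releasing \eqref{eq:fpriv} is not differentially private
with any parameter smaller than $2\beta+\log(1+c/\lambda)$.
\end{proposition}

\begin{proof}
Let $\ve_1$ be the first coordinate vector. Take $\vu_i=\mathbf{0}$ for $i<n$,
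$\vu_n=\ve_1$ and $\vu_n'=-\ve_1$. Then $F(\vf)=\frac\lambda2\norm{\vf}^2$ up to
a constant, so $\vg_{\vu}(\vb)=\vf$ exactly when
$\vb=\lambda\vf+\ell'(\vu^T\vf)\vu$. For $0<r<2h$ let
$\cS_r=(1-h)\ve_1+[0,r]^d$. On $\cS_r$ we have $\ell'(f_1)=-1+c(f_1-1+h)$ and,
since $h<1$, $\ell'(-f_1)=-1$. Put $a=\lambda(1-h)\ge1$. The vectors $\vb$ that
$\vg_{\vu_n}$ and $\vg_{\vu_n'}$ send into $\cS_r$ form, respectively, the boxes
\[
(a-1)\ve_1+[0,(\lambda+c)r]\times[0,\lambda r]^{d-1}
\qquad\text{and}\qquad
(a+1)\ve_1+[0,\lambda r]^d .
\]
As $r\to0$, continuity of $\nu$ shows that the ratio of their probabilities tends
to
\[
\frac{\lambda+c}{\lambda}\cdot\frac{e^{-\beta(a-1)}}{e^{-\beta(a+1)}}
=(1+c/\lambda)\,e^{2\beta}. \qedhere
\]
\end{proof}

\section{Discussions and Conclusions}

We have shown that the privacy of objective perturbation comes down to one
identity, \eqref{eq:shift}, and a comparison of two intervals. The $n-1$ shared
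points, the regularizer and any constraints enter only through the strong
convexity of $F$. This explains why their smoothness is irrelevant, and why one
proof covers cases that were previously treated separately.

The argument has two limits. It needs $\ell'$ to be Lipschitz: for the exact
hinge loss the map $\tau$ can jump, and no bound of the form \eqref{eq:tau} is
available. It also uses the fact that each loss term depends on $\vf$ through a
single linear form, as it does in the original theorem. For a multiclass loss the
lines would become subspaces of higher dimension, where there is no order to
exploit. We leave open whether an equally elementary argument gives a sharp bound
in that setting.

\end{document}
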